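\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}

\title{\LARGE \bf Global games with Poisson observations:\\ A short proof for threshold equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a global game with Poisson observations, $N$ agents decide whether to activate after seeing private counts whose mean is proportional to an unknown activation cost. For a binary prior and for the uniform prior, Vasconcelos showed that best responses to threshold policies are (possibly degenerate) threshold policies, and gave sufficient conditions for a Bayesian Nash equilibrium with finite nonnegative thresholds. We derive all of these theorems from one observation: after rescaling, the payoff of activating is an integral whose integrand is pointwise nonincreasing in the count. The proof is self-contained and evaluates no beliefs. It works for every prior with well-defined posteriors, and it yields such an equilibrium whenever the prior has mass above $N-1$ and one explicit integral is nonnegative. For the uniform prior and a fixed Poisson rate, we also show that the number of threshold equilibria tends to infinity with $N$, contrary to a conjecture in the original paper.
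\end{abstract}

\section{Introduction}

Global games describe agents who gain from acting together but have only private, noisy information about their environment \cite{CvD,MS}. Motivated by quorum sensing, in which bacteria count molecules, Vasconcelos \cite{V} replaced the customary Gaussian signals by Poisson signals. His main result has two parts, each proved once for a binary state and once for a uniformly distributed state. First, threshold policies are preserved by best responses \cite[Thms.~1 and~3]{V}. Second, under explicit conditions on the parameters, there is a Bayesian Nash equilibrium (BNE) in pure threshold policies \cite[Thms.~2 and~4]{V}.

The proofs in \cite{V} compute the expected cost and the belief about each opponent, and show that each is monotone in the signal. This takes differentiation in a relaxed signal variable for the binary prior, and a case analysis of binomial sums for the uniform prior. Existence is then obtained by reduction to a finite potential game. Vasconcelos and Touri \cite{VT} follow the same plan for Gamma priors and power-law costs. General theory offers another route. Monotone likelihood ratios order the posteriors stochastically \cite{Milgrom}, this order passes to the beliefs about the opponents, and the lattice-theoretic theorem of Van Zandt and Vives \cite{VZV} then gives monotone extremal equilibria. One must still exclude the degenerate policies that never or always activate. This step matters, because never activating is an equilibrium for all parameter values.

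Our goal is a proof that needs no formulas for beliefs, no stochastic orders, no potential function and no external existence theorem. We keep benefit and cost together, and leave the posterior unnormalized, since only the sign of the net payoff matters. A single formula, Eq.~\eqref{eq:key}, then shows both that the best response is a threshold policy and that its threshold is not $+\infty$ when the prior has mass above $N-1$. A single chain of inequalities, Eq.~\eqref{eq:chain}, gives the equilibrium. The four theorems of \cite{V} are recovered in Theorem~\ref{thm:br} and Corollaries~\ref{cor:binary} and~\ref{cor:uniform}. Section~\ref{sec:mult}, which is not needed for them, disproves the uniqueness conjecture of \cite[Sec.~IV-B]{V}.

The underlying ideas are classical. Rescaling at the zero of the integrand is the sign-change argument of Karlin and Rubin \cite{KR}, written for the kernel $\theta^k$; see \cite{Athey,MS,Orrillo} for its use in economics and Bayesian games. Looking at the agent whose signal equals the common threshold is standard in global games \cite{MS}, and our choice of the equilibrium threshold is Tarski's construction of a greatest fixed point \cite{Tarski}, specialized to the integers. The contribution here is to reduce the Poisson game to these few lines, with one formula serving for both monotonicity and finiteness. None of the cited results is used in the proofs.

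\section{System Model}

The game is that of \cite{V}, with a general prior. There are $N\geq 2$ agents. Agent $i$ either activates ($a_i=1$) or does not ($a_i=0$), and receives
\begin{equation}
\mathcal{U}_i(a_i,a_{-i},\theta)\Equaldef a_i\Big(\sum_{j\neq i}a_j-\theta\Big),
\end{equation}
where $\theta\geq 0$ is the value of the \textit{fundamental} $\Theta$. Fix a rate $\lambda>0$. Given $\Theta=\theta$, the private signals $Y_1,\dots,Y_N$ are independent, and each equals $k\in\mathbb{Z}_+=\{0,1,\dots\}$ with probability
\begin{equation}
q_k(\theta)\Equaldef \frac{(\lambda\theta)^k}{k!}e^{-\lambda\theta},
\end{equation}
where $0^0=1$. A policy is a map $\gamma_i:\mathbb{Z}_+\to\{0,1\}$, and agent $i$ plays $a_i=\gamma_i(Y_i)$.

Throughout, the prior is a measure $\mu$ on $[0,\infty)$ such that
\begin{equation}\label{eq:prior}
0<M_k\Equaldef\int\theta^ke^{-\lambda\theta}\mu(d\theta)<\infty,\quad k\in\mathbb{Z}_+.
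\end{equation}
This says exactly that the posterior $\theta^ke^{-\lambda\theta}\mu(d\theta)/M_k$ given $Y_i=k$ is defined for every $k$. It holds for every probability distribution other than the point mass at $0$, and for the improper uniform prior $\mu(d\theta)=d\theta$.

\section{Best response and equilibrium in threshold strategies}

\begin{definition}[Threshold policy]
The policy with threshold $\tau\in\{-1\}\cup\mathbb{Z}_+\cup\{\infty\}$ is $\gamma(k)=\mathbf{1}(k\leq\tau)$. The thresholds $-1$ (never activate) and $\infty$ (always activate) are called \textit{degenerate}.
\end{definition}

Degenerate thresholds must be allowed as best responses, in \cite{V} as well as here. The value $\infty$ appears in \cite[Rem.~1]{V}, and the value $-1$ is forced when $\Theta>N-1$ surely. The equilibria we construct have thresholds in $\mathbb{Z}_+$.

\begin{definition}[Bayesian Nash equilibrium]
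A profile $(\gamma_1,\dots,\gamma_N)$ is a BNE if, for all $i$ and $k$, the action $\gamma_i(k)$ maximizes the expected payoff of agent $i$ given $Y_i=k$ and the policies of the other agents.
\end{definition}

In state $\theta$, an agent with threshold $\tau$ activates with probability
\begin{equation}
F_\tau(\theta)\Equaldef\sum_{0\leq m\leq\tau}q_m(\theta).
\end{equation}
Each $F_\tau$ is continuous and nonincreasing. Indeed, $F_{-1}=0$ and $F_\infty=1$, while for $\tau\in\mathbb{Z}_+$ the derivatives $q_m'=\lambda(q_{m-1}-q_m)$, with $q_{-1}=0$, telescope to
\begin{equation}\label{eq:derivative}
F_\tau'=-\lambda q_\tau.
\end{equation}

Suppose that the opponents of agent $i$ use thresholds $\tau_j$, $j\neq i$, and let
\begin{align}
u(\theta)&\Equaldef\sum_{j\neq i}F_{\tau_j}(\theta)-\theta,\\
G(k)&\Equaldef\int u(\theta)\,\theta^ke^{-\lambda\theta}\mu(d\theta).
\end{align}
The integral converges absolutely by \eqref{eq:prior}. By conditional independence, the expected payoff of activating given $Y_i=k$ is $G(k)/M_k$. With ties resolved in favor of activation, as in \cite{V}, the \textit{best response} is therefore
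\begin{equation}
\mathcal{R}^\star(k)=\mathbf{1}\big(G(k)\geq 0\big).
\end{equation}

\begin{theorem}\label{thm:br}
For any prior satisfying \eqref{eq:prior}, the best response to any profile of threshold policies is a threshold policy. If $\mu\big((N-1,\infty)\big)>0$, its threshold is not $\infty$.
\end{theorem}

\begin{proof}
If every $\tau_j$ is $-1$, then $G(k)=-M_{k+1}<0$, and the best response has threshold $-1$. Otherwise $u(0)>0\geq u(N-1)$. Being continuous and strictly decreasing, $u$ has a unique zero $c\in(0,N-1]$. Write
\begin{equation}\label{eq:key}
\frac{G(k)}{c^k}=\int u(\theta)\Big(\frac{\theta}{c}\Big)^ke^{-\lambda\theta}\mu(d\theta).
\end{equation}
Where $u$ is positive we have $\theta/c<1$, and where $u$ is negative we have $\theta/c>1$. So the integrand is nonincreasing in $k$ at every $\theta$. Hence $G(k)/c^k$ is nonincreasing, and $\mathcal{R}^\star$ is a threshold policy.

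On $(N-1,\infty)$ the integrand tends to $-\infty$ as $k\to\infty$. If this interval has positive measure, monotone convergence gives $G(k)/c^k\to-\infty$, so $G(k)<0$ for large $k$.
\end{proof}

Taking $\mu$ binary or uniform gives \cite[Thms.~1 and~3]{V}. To find an equilibrium, write $G_t$ for the function $G$ when all opponents use the same threshold $t$:
\begin{equation}
G_t(k)=\int\big((N-1)F_t(\theta)-\theta\big)\theta^ke^{-\lambda\theta}\mu(d\theta).
\end{equation}

\begin{theorem}\label{thm:bne}
Let the prior satisfy \eqref{eq:prior} and $\mu\big((N-1,\infty)\big)>0$. If $G_t(t)\geq0$ for some $t\in\mathbb{Z}_+$, then there is a largest such $t$, say $\tau$, and the profile in which every agent uses the threshold $\tau$ is a BNE.
\end{theorem}

\begin{proof}
Since $F_t\leq F_{t+1}\leq F_\infty$, we have $G_t\leq G_{t+1}\leq G_\infty$. By Theorem~\ref{thm:br}, $G_\infty(t)<0$ for large $t$, so $\tau$ exists. By its maximality,
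\begin{equation}\label{eq:chain}
G_\tau(\tau)\geq 0>G_{\tau+1}(\tau+1)\geq G_\tau(\tau+1).
\end{equation}
Thus the best response to the common threshold $\tau$ activates at $\tau$ and not at $\tau+1$. It is a threshold policy by Theorem~\ref{thm:br}, so its threshold is $\tau$.
\end{proof}

\begin{remark}
The condition that $G_t(t)\geq0$ for some $t$ is also necessary. In any BNE with thresholds in $\mathbb{Z}_+$, an agent with the largest threshold $t$ has $0\leq G(t)\leq G_t(t)$.
\end{remark}

\begin{remark}
Equilibrium is defined in \cite{V} through the ex-ante payoff, which is $\sum_k\gamma_i(k)G(k)\lambda^k/k!$. Under the hypotheses of Theorem~\ref{thm:bne}, only finitely many terms are positive, so the sum is defined in $[-\infty,\infty)$ even for an improper prior. The best response maximizes every term. Our profile is therefore also an ex-ante equilibrium, against deviations to arbitrary policies.
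\end{remark}

\begin{remark}
The payoff $a_i\big(\frac{g}{N}\sum_{j}a_j-\theta^p\big)$ with $g,p>0$ and a Gamma prior is treated in \cite[Thm.~1]{VT}. Here $u=\frac gN\big(1+\sum_{j\neq i}F_{\tau_j}\big)-\theta^p$ is strictly decreasing with a zero $c\in(0,g^{1/p}]$, and the prior has unbounded support and finite moments of every positive order. The arguments using \eqref{eq:key} and \eqref{eq:chain} apply unchanged. They prove that theorem too, since its hypothesis is $G_0(0)>0$.
\end{remark}

\subsection{The binary state case}

\begin{corollary}[{cf.\ \cite[Thm.~2]{V}}]\label{cor:binary}
Let $\Theta$ take the values $\theta_0<\theta_1$ with probabilities $p_0$ and $p_1>0$. If $\theta_1>N-1$ and
\begin{equation}\label{eq:binary}
\mathbf{E}\big[(N-1)e^{-2\lambda\Theta}-\Theta e^{-\lambda\Theta}\big]\geq0,
\end{equation}
then there is a BNE with a common threshold in $\mathbb{Z}_+$.
\end{corollary}

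\begin{proof}
We have $\mu\big((N-1,\infty)\big)\geq p_1>0$. Since $F_0(\theta)=e^{-\lambda\theta}$, the left side of \eqref{eq:binary} is $G_0(0)$. Apply Theorem~\ref{thm:bne}.
\end{proof}

\begin{remark}
In \cite{V}, inequality \eqref{eq:binary} is assumed to be strict, and $p_1>0$ is implicit. If $p_1=0$, $\theta_0>0$ and \eqref{eq:binary} is strict, then $u(\theta_0)>0$ against all nonnegative thresholds. Always activating is then a BNE, and no BNE has thresholds in $\mathbb{Z}_+$.
\end{remark}

\section{Uniformly distributed fundamental}

In this section $\mu(d\theta)=d\theta$.

\subsection{Existence of equilibria}

\begin{corollary}[{cf.\ \cite[Thm.~4]{V}}]\label{cor:uniform}
For the uniform prior and $\lambda\geq2/(N-1)$, there is a BNE with a common threshold in $\mathbb{Z}_+$.
\end{corollary}

\begin{proof}
The prior has mass above $N-1$, and
\begin{equation}
G_0(0)=\frac{N-1}{2\lambda}-\frac1{\lambda^2}\geq0.
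\end{equation}
Apply Theorem~\ref{thm:bne}.
\end{proof}

This completes the proof of the four theorems of \cite{V}.

\subsection{Multiplicity of equilibria}\label{sec:mult}

Simulations in \cite[Sec.~IV-B]{V} found several equilibria for small $N$, and it was conjectured there that the threshold equilibrium becomes unique as $N$ grows. Formula \eqref{eq:key} reduces this question to the signs of two numbers. Let
\begin{equation}
L\Equaldef\frac{\lambda(N-1)}{2}\quad\text{and}\quad b_s\Equaldef 4^{-s}\binom{2s}{s}.
\end{equation}

\begin{proposition}
For the uniform prior, a profile with thresholds in $\mathbb{Z}_+$ is a BNE if and only if all thresholds equal $s-1$ for an integer $s\geq1$ with
\begin{equation}\label{eq:all}
L(1-b_s)-1\leq s\leq L.
\end{equation}
If $L\geq4$, there are more than $\sqrt L/2$ such equilibria.
\end{proposition}

\begin{proof}
Suppose that $\tau_i<\tau_j$ in a BNE. The function $u$ of agent $i$ exceeds that of agent $j$ by $F_{\tau_j}-F_{\tau_i}$, which is positive for $\theta>0$. Agent $j$ is willing to activate at the signal $\tau_j$, so agent $i$ strictly prefers to activate at that signal, a contradiction. Hence all thresholds have a common value $s-1$. By the monotonicity of \eqref{eq:key}, such a profile is a BNE if and only if
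\begin{equation}
G_{s-1}(s-1)\geq0\geq G_{s-1}(s).
\end{equation}

The posterior given $Y_i=k$ has density $\lambda q_k$ and mean $(k+1)/\lambda$. By \eqref{eq:derivative} and the Gamma integral,
\begin{align}
\int_0^\infty F_k\,\lambda q_k\,d\theta&=-\int_0^\infty F_kF_k'\,d\theta=\frac12,\label{eq:half}\\
\int_0^\infty q_s\,\lambda q_s\,d\theta&=\frac{(2s)!}{2^{2s+1}(s!)^2}=\frac{b_s}{2}.
\end{align}
Using $F_{s-1}=F_s-q_s$ in the second line below, we obtain
\begin{align}
\lambda\, G_{s-1}(s-1)/M_{s-1}&=L-s,\\
\lambda\, G_{s-1}(s)/M_s&=L(1-b_s)-(s+1).
\end{align}
This proves the criterion \eqref{eq:all}.

The sequence $4sb_s^2$ equals $1$ at $s=1$, and its consecutive ratios are $(2s+1)^2/(4s(s+1))>1$. Thus $Lb_s\geq\sqrt L/2$ for $1\leq s\leq L$. For $L\geq4$, every integer in
\begin{equation}\label{eq:interval}
\big[L-\sqrt L/2-1,\ L\big]
\end{equation}
is therefore positive and satisfies \eqref{eq:all}. This interval contains more than $\sqrt L/2$ integers.
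\end{proof}

\begin{remark}
Equation \eqref{eq:half} says that an agent whose signal equals the common threshold expects half of the others to activate. It is the Poisson counterpart of the Laplacian belief of Morris and Shin \cite{MS}. It also shows that the threshold selected by Theorem~\ref{thm:bne} is $\lfloor L\rfloor-1$ whenever $L\geq1$.
\end{remark}

For fixed $\lambda$, the number of threshold equilibria thus tends to infinity with $N$, and the conjecture fails. As a numerical example, take $\lambda=1$ and $N=100$, for which \cite{V} reports the threshold $44$. Here $L=49.5$, and the interval \eqref{eq:interval} contains $s=45,\dots,49$. Each of the five thresholds $44,\dots,48$ is an equilibrium.

\section{Conclusions and Future Work}

The threshold theorems of \cite{V} rest on two features of the game. In a given state, the net payoff of activating increases with the thresholds of the opponents; for given thresholds, it changes sign at most once as the state increases. The second feature gives \eqref{eq:key} and the first gives \eqref{eq:chain}. Beyond condition \eqref{eq:prior}, the prior enters only when one checks that it has mass above $N-1$ and that some $G_t(t)$ is nonnegative.

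We have not considered equilibria outside the class of pure threshold policies. It would also be of interest to determine which of the equilibria in \eqref{eq:all} are selected by learning dynamics.

\end{document}
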